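# UNDER THE SATISFIABILITY HYPOTHESIS, TRAINING A 3-NODE NEURAL NETWORK TAKES TIME $2^{n^{2-o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum and Rivest proved that training a network of three linear threshold nodes on $n$ Boolean inputs is NP-complete. Their reduction encodes about $n$ binary choices, whereas exhaustive search takes time $2^{O(n^2)}$. We show that $n^2$ is essentially the right exponent, assuming the Satisfiability Hypothesis of Stearns and Hunt: for no $\epsilon>0$ can the network be trained exactly in time $2^{O(n^{2-\epsilon})}$. This holds even when all $2^n$ examples are given, so the functions computed by the network cannot be recognized from their truth tables in polynomial time. The bound extends to an XOR output node, and to $k$ hidden nodes under an AND output node, where the exponent becomes $(kn^2)^{1-\epsilon}$ for $k\ge2$ a constant or a fixed power of $n$. We also determine the effect of sharing real weights. If the two hidden nodes share every weight, the network can be trained in time $2^{O(n\log n)}$. If a single weight is left unshared, the full lower bound applies.

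**Keywords:** Neural networks, threshold functions, exponential time, truth tables, weight sharing.

## 1 INTRODUCTION

An NP-completeness proof suggests that a training problem has no polynomial-time algorithm. It says much less about how long training really takes. For threshold networks the uncertainty is large, because a node with $n$ Boolean inputs can compute $2^{\Theta(n^2)}$ different functions. A typical weight therefore carries on the order of $n$ bits.

Blum and Rivest (1992) showed that training is NP-complete already for two hidden nodes and one output node. Their proof uses one bit per input, which records the hidden node responsible for that input. Their hard instances can be solved in time about $2^n$. One might hope that this is typical: that a training algorithm need search only for the coarse shape of the weights, leaving the remaining digits to linear programming.

We show that this hope is justified when the hidden nodes share all their weights. Otherwise, under a standard assumption about satisfiability, it fails. A training set can force each of $\Omega(n)$ weights to hold $\Omega(n)$ bits of a solution to an NP-complete problem.

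### 1.1 Previous work

Megiddo (1988) proved that separating rational points by two planes is NP-complete. Blum and Rivest (1992) obtained the result for Boolean inputs. They also treated shared weights, more hidden nodes under an AND output, and an XOR output with ternary inputs. Under the hypothesis used here, their reduction excludes time $2^{O(n^{1-\epsilon})}$. We know of no larger exponent in the literature for Boolean inputs.

Later work has mostly relaxed the requirements on the trained network. Khot and Saket (2011) and Ghoshal and Saket (2021) show that hardness persists with any constant number of hidden nodes and large error. Alman, Patel and Servedio (2026) learn functions of two halfspaces in time $2^{\tilde O(\sqrt n)}$, using a different representation.

The closest result on exact running time is due to Giannopoulos, Knauer and Rote (2009). They reduce the search for an independent set of size $d$ to separation by two planes in $\mathbb R^{2d}$, so each pair of coordinates encodes a choice among many values. Their points need high precision in every coordinate. Writing the coordinates in binary would take at least as many inputs as there are bits in the choices, and the gain would be lost.

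Hegedüs and Megiddo (1996) show that recognizing unions of halfspaces is hard when the function is given by a formula. This does not apply to truth tables, which are exponentially longer.

Bounds of our kind have usually been based on the Exponential Time Hypothesis, refutations of which were announced in 2026. We use the older and weaker hypothesis of Stearns and Hunt (1990), which the new algorithms do not contradict; see MIT Hardness Group et al. (2026).

### 1.2 Our results

Our main construction turns a 3SAT formula with $s$ clauses into a complete truth table on $O(\sqrt{s\log s})$ inputs. The 3-node network can compute the table exactly when the formula is satisfiable. This construction, its variants and one new algorithm give the following bounds. The last column assumes the Satisfiability Hypothesis and holds for every $\epsilon>0$.

| Network (Boolean inputs, real weights) | Time sufficient | Time insufficient |
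|---|---|---|
| 3 nodes, all weights shared | $2^{O(n\log n)}$ (new) | $2^{O(n^{1-\epsilon})}$ |
| 3 nodes, at least one weight unshared | $2^{O(n^2)}$ | $2^{O(n^{2-\epsilon})}$ (new) |
| 3 nodes, XOR output | $2^{O(n^2)}$ | $2^{O(n^{2-\epsilon})}$ (new) |
| $k$ hidden nodes, AND output; $k\ge2$ constant or $k=\lceil n^\beta\rceil$ | $2^{O(kn^2)}$ | $2^{O((kn^2)^{1-\epsilon})}$ (new) |

The first lower bound follows from Theorem 8 of Blum and Rivest. The three new ones hold even for complete truth tables. We also show, with no hypothesis, that the last problem is NP-complete for truth tables when $k$ is part of the input.

## 2 THE TRAINING PROBLEM AND THE HYPOTHESIS

A threshold node outputs $+1$ if a weighted sum of its inputs exceeds its threshold, and $-1$ otherwise. The *3-Node Network* has two hidden threshold nodes $N_1,N_2$, each reading all $n$ Boolean inputs, and a threshold output node reading $N_1$ and $N_2$.

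**Definition 1** *A* training set *is a set of points of $\{0,1\}^n$, each labeled '+' or '−'. It is* complete *if it contains all $2^n$ points. The* training problem *for a network asks whether some choice of weights and thresholds reproduces every label.*

A threshold node can split $m$ points in only $m^{O(n)}$ ways (Cover, 1965). These splits can be listed by adding one point at a time and testing feasibility by linear programming. Trying all combinations for $k$ hidden nodes takes time $m^{O(kn)}\le 2^{O(kn^2)}$. This gives the older upper bounds in the table.

**Definition 2** *The* Satisfiability Hypothesis (SH) *states that there is no $\epsilon>0$ for which 3SAT formulas with $s$ clauses can be decided in deterministic time $2^{O(s^{1-\epsilon})}$.*

The reductions of Garey, Johnson and Stockmeyer (1976) turn such a formula into a graph of maximum degree 4, with $O(s)$ vertices, that is 3-colorable exactly when the formula is satisfiable. Thus SH excludes time $2^{O(N^{1-\epsilon})}$ for 3-coloring $N$-vertex graphs of maximum degree 4. We reduce from this problem. Note that adding inputs on which the labels do not depend never changes the answer to a training problem.

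## 3 THE 3-NODE NETWORK NEEDS A NEARLY QUADRATIC EXPONENT

**Theorem 1** *Assume SH. For no $\epsilon>0$ can the training problem for the 3-Node Network be solved in time $2^{O(n^{2-\epsilon})}$, even on complete training sets.*

Here is the idea. Suppose a few inputs have weights $\pm1,\pm2,\pm4,\ldots$, so that an example can add any chosen integer $b$ to the weighted sum. We call these inputs the *ruler*. If the network accepts only sums near zero, then a negative example made of input $i$ and the offset $b$ says that weight $i$ is not near $-b$. By sliding $b$ we can impose any condition on that weight, or on a sum of two weights. One ruler serves all the weights, so $d$ numbers of $\ell$ bits each cost $d+O(\ell)$ inputs, and not $d\ell$.

There are two difficulties. First, a training algorithm need not use the ruler as we intend, or give its two nodes related weights. We must force it to do so. Second, the intended labels of most points depend on the unknown solution, so we cannot simply fill in the truth table. We first prove a version for incomplete training sets, and then show how to complete them.

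### 3.1 A slab of variable width

Let $L$ and $\omega\ge0$ be affine functions taking integer values on the cube. Set

$$N_1=+1\iff L+\omega>-\tfrac12,\qquad N_2=+1\iff L-\omega>\tfrac12. \tag{1}$$

The output "$N_1$ and not $N_2$" is positive exactly when $|L|\le\omega$. So is the XOR of $N_1$ and $N_2$. All our intended solutions have this form.

### 3.2 Sum-Constraints

We use the following intermediate problem.

> "Given integers $d$ and $D\ge2$, and a list of pairs $(S,A)$ with $S\subseteq\{1,\ldots,d\}$, $|S|\in\{1,2\}$ and $A\subseteq\{0,\ldots,D-1\}$, are there integers $y_1,\ldots,y_d$ such that $\sum_{i\in S}y_i\in A$ for every listed pair?"

We always include the pair $(\{i\},\{0,\ldots,D-1\})$ for each $i$.

To express 3-coloring, divide the vertices into $c$ groups of at most $r$ vertices. Such grouping is standard; see Chen et al. (2006). Let $D=4^{2r}$, write numbers in base 4, and give group $i$ two variables $y_i,y_i'$. Require that:

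- $y_i<4^r$ and $y_i$ has no digit 3;
- $y_i'$ is a multiple of $4^r$;
- the upper $r$ digits of $y_i+y_i'$ equal its lower $r$ digits;
- for each edge from vertex $\alpha$ of group $i$ to vertex $\beta$ of group $j$, digits $\alpha$ and $r+\beta$ of $y_i+y_j'$ differ.

The solutions are exactly the proper 3-colorings, with the digits of $y_i$ coloring group $i$.

### 3.3 The training set

Fix an instance of Sum-Constraints. Let $\ell$ be the least integer with $\ell\ge7$ and $2^\ell>240000\,\ell D$. Put $\eta=100\ell$, let $W$ be the power of two with $15\eta\le W<30\eta$, and put $Q=4W$ and $B=QD$. Then $\ell=O(\log D)$ and $2^\ell>20B$. We make no attempt to optimize constants.

We identify each input with its unit vector. The inputs, and their coefficients in $L$ for a solution $y$, are as follows.

| Kind | Inputs | Coefficients in $L$ |
|---|---|---|
| main | $e_i$ for $1\le i\le d$ | $Qy_i$ |
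| main | $e_0$ | $-Q(y_1+\cdots+y_d)$ |
| ruler | $p_j,\ q_j,\ q_j'$ for $0\le j<\ell$ | $2^j,\ -2^j,\ -2^j$ |
| widening | $T$ | $0$ |
| probe | $s_j^+,\ s_j^-$ for $1\le j\le257$ | $1,\ -1$ |
| probe | $u^+,\ u^-$ | $W,\ -W$ |
| probe | $v_1,\ v_2,\ v_3$ | $2W,\ 2W,\ -2W$ |
| probe | $t$ | $0$ |

The intended width is $\omega(x)=W(1-x_t)+Bx_T$. Let $\mathbf 1=e_0+\cdots+e_d$, so that $L(\mathbf 1)=0$. For an integer $b$ with $|b|<2^\ell$, let $\langle b\rangle$ be the binary expansion of $|b|$, written on the $p_j$ if $b\ge0$ and on the $q_j$ otherwise. Thus $L(\langle b\rangle)=b$.

The training set $\mathcal T$ is built from three kinds of *sites*, which are settings of the non-probe inputs.

1. *Calibration sites* have main part $0$ or $\mathbf 1$, and any setting of the ruler and of $T$. Each is included with every setting of the probes. The label is '+' exactly when $|L|\le\omega$, a condition which here does not depend on $y$.
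2. *Range sites* are, for each $i\ge1$, the '+' point $T+e_i$ and the two '−' points $T+e_i+\langle\pm3B\rangle$.
3. *Row sites* are defined as follows. Each constraint $(S,A)$ gives a *row* $(\sum_{i\in S}e_i,\,A)$. Each $i\ge1$ gives a further row $(\mathbf 1-e_i,\,\{0,-1,\ldots,1-D\})$. For each row $(x,A)$ we include the '−' point $x+\langle b\rangle$ whenever $|b|<2^\ell$ and $|b+Qa|>W$ for all $a\in A$.

Range and row sites are included only with all probes off. Let $\mathcal T^-$ consist of the examples in which $t$ is off, with that input deleted.

The set $\mathcal T$ has $d+O(\log D)$ inputs, and is built in time polynomial in $d$, $D$ and the number of constraints. If $y$ is a solution, then (1) classifies $\mathcal T$ correctly. For range sites this is because $0\le Qy_i<B$ and $B\le\omega\le2B$. For a row $(x,A)$ it is because $L(x)=Qa$ for some $a\in A$.

### 3.4 Reading a solution from the weights

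We prove the converse in a form that tolerates the extra inputs needed later.

**Definition 3** *A* tagged copy *of $\mathcal T$ has two further blocks of inputs. The* tag *takes values in some set $E$. The* mode *takes three fixed values, not necessarily distinct, called 0, 1 and 2. The copy contains the following examples, labeled as in $\mathcal T$:*

- *in mode 0, the site $0$ with every probe setting and every tag in $E$;*
- *in mode 1, each calibration site with every probe setting, under one tag that may depend on the site;*
- *in mode 2, each site with the probes off, under some tag.*

Tagged copies of $\mathcal T^-$ are defined in the same way. Each of $\mathcal T$ and $\mathcal T^-$ is a tagged copy of itself, with both blocks empty.

**Lemma 1** *Suppose a tagged copy of $\mathcal T$ is classified correctly by some Boolean function of two threshold nodes, or a tagged copy of $\mathcal T^-$ is classified correctly by the 3-Node Network. Then the Sum-Constraints instance has a solution $y$ with the following property. For either hidden node and every $i\ge1$, the weighted sum at $e_i+\langle-Qy_i\rangle$ lies between the weighted sums at $\langle-W\rangle$ and $\langle W\rangle$. Here all three points are taken in mode 2, with any three tags from $E$.*

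**Proof:** Write a hidden node's weighted sum, less its threshold, as
$$h=H(x)+\xi(\tau)+c_\mu,$$
where $H$ is linear in the inputs of $\mathcal T$, $\tau$ is the tag and $\mu$ is the mode. By moving the threshold slightly, we may assume that $h\ne0$ on all examples.

Let $\sigma=\min_j(|H(s_j^+)|+|H(s_j^-)|)$, and write $s^+,s^-$ for a pair attaining the minimum. Call a point $z$ *balanced* if $L(z)=0$ and $z$ consists of a calibration site with $T$ off, together with some of the $s$-probes outside that pair.

**Claim 1:** We have $\sigma>0$, and the values of $h$ at the balanced examples of modes 0 and 1 lie in an interval of length $2\sigma$.

*Proof of claim:* First consider $\mathcal T$. For balanced $z$, the points
$$z+t,\quad z+t+s^+,\quad z+t+s^-,\quad z+t+s^++s^-$$
have labels $+,-,-,+$. A single threshold node cannot produce this pattern, so neither hidden node is constant on the four points. The four values of $h$ span an interval of length $\sigma$. Hence $\sigma>0$, and $h(z)$ is within $\sigma$ of $-H(t)$.

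Now consider $\mathcal T^-$. At the site $0$, the probes $v_1,v_2,v_3$ form the gadget of Blum and Rivest. The points $0$, $v_1+v_3$ and $v_2+v_3$ are positive, and any two of them have the same sum as two of the negative points $v_1,v_2,v_3,v_1+v_2+v_3$. A halfspace containing no negative point therefore contains at most one of these three. So the positive region is neither a halfspace nor a union of two halfspaces. After negating hidden nodes if necessary, the output node is an AND.

For balanced $z$, the points $z+u^++s^-$ and $z+u^-+s^+$ are positive, while $z+u^-+s^-$ and $z+u^++s^+$ are negative. A node that rejects $z+u^-+s^-$ must give $u^+$ a larger weight than $u^-$. A node that rejects $z+u^++s^+$ must give it a smaller one. So there is one node of each kind, and which node rejects which point does not depend on $z$.

If $h$ is of the first kind, then $h(z+u^-+s^-)<0<h(z+u^-+s^+)$. Hence $\sigma>0$, and $h(z)$ is within $\sigma$ of $-H(u^-+s^-)$. The second kind is symmetric. This proves the claim.

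**Claim 2:** After multiplying $h$ by a nonzero constant, we have $|H(\mathbf 1)|\le24$. Moreover, there is a number $h_0$ such that in mode 2
$$|h(x+\langle b\rangle)-h_0-H(x)-b|<\eta \tag{2}$$
for every tag in $E$, every $|b|<2^\ell$, and every setting $x$ of the main inputs and $T$.

*Proof of claim:* Scale so that $\sigma=1$. Claim 1 in mode 0 gives $|\xi(\tau)-\xi(\tau')|\le2$ for all $\tau,\tau'\in E$. Comparing a balanced $z$ with $0$ in mode 1 then gives $|H(z)|\le4$.

The points $p_j+q_j$, $p_j+q_j'$ and $p_{j+1}+q_j+q_j'$ are balanced. Therefore $|H(p_{j+1})-2H(p_j)|\le12$. Let $\lambda=H(p_{\ell-1})/2^{\ell-1}$. Downward induction on $j$ gives
$$|H(p_j)-2^j\lambda|\le12,\qquad\text{and hence}\qquad |H(q_j)+2^j\lambda|\le16.$$
In particular, $|H(\langle b\rangle)-\lambda b|\le16\ell$.

We must show that $\lambda$ is not too small. Each of the 256 pairs other than $s^+,s^-$ contains a probe whose weight has absolute value at least $1/2$. Some 64 of these probes agree both in the sign of their weight and in their coefficient in $L$. Their sum $\pi$ has $|H(\pi)|\ge32$, and one of $\pi+p_6$ and $\pi+q_6$ is balanced. Thus $64|\lambda|\ge32-4-16$, so $|\lambda|>1/6$.

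Now divide $h$ by $\lambda$. Since $\mathbf 1$ is balanced, $|H(\mathbf 1)|\le24$. Let $h_0=c_2+\xi(\tau_0)$ for any fixed $\tau_0\in E$. The error in (2) is at most $96\ell+12<\eta$. This proves the claim.

Rescale both nodes as in Claim 2. This may reverse their signs, but the output remains a function of the two signs. From now on we work in mode 2. By (2), raising $b$ by at least $2\eta$ strictly increases both nodes.

The points $\langle-2W\rangle,\langle-W\rangle,\langle W\rangle,\langle2W\rangle$ have labels $-,+,+,-$. Each node changes sign at most once along this sequence. So one node, $f$, becomes positive at the first step, and the other, $g$, at the last. Let $F$ and $G$ be their linear parts. The output is '+' when $f>0>g$, and (2) gives $f_0>W-\eta$ and $g_0<-W+\eta$. By (2) again, the output at $x+\langle b\rangle$ is '+' whenever $b$ lies in the possibly empty interval
$$J(x)=[-W+2\eta-F(x),\ \ W-2\eta-G(x)]. \tag{3}$$

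Next take $x=T$ or $x=T+e_i$. The offsets $-3B,0,3B$ have labels $-,+,-$, so both nodes change sign along them. Hence $|f_0+F(x)|<3B+\eta$. Subtracting gives $|F(e_i)|\le7B$. It follows that $|F(x)|\le15B$ for every row $(x,A)$.

**Claim 3:** $|F(e_i)-G(e_i)|\le5\eta$ for every $i\ge1$.

*Proof of claim:* Let $(x,A)$ be a row. An integer $b\in J(x)$ with $|b|<2^\ell$ cannot give a row site, since row sites are negative. So $b$ lies in one of the intervals
$$I_a=[-Qa-W,\ -Qa+W],\qquad a\in A.$$
As $Q=4W$, the union of these intervals does not contain $2W+2$ consecutive integers. If $J(x)$ contained that many integers, its first $2W+2$ would have absolute value at most $20B<2^\ell$, a contradiction. So all integers of $J(x)$ are within the range of the ruler and lie in a single $I_a$. Comparing lengths gives $F(x)-G(x)\le4\eta+2$.

Apply this inequality to $x=e_i$ and to $x=\mathbf 1-e_i$. Since $|F(\mathbf 1)-G(\mathbf 1)|\le48$, the claim follows.

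Finally, let $(S,A)$ be a constraint and let $x=\sum_{i\in S}e_i$. By Claim 3, $|F(x)-G(x)|\le10\eta$. So $J(x)$ has length at least $2W-14\eta$ and contains an integer. Its integers lie in one $I_a$ with $a\in A$, and comparing endpoints gives
$$F(x)<Qa+2\eta+1,\qquad G(x)>Qa-2\eta-1.$$
Thus both $F(x)$ and $G(x)$ are within $13\eta$ of $Qa$.

Let $y_i$ be the value of $a$ obtained from the constraint $(\{i\},\{0,\ldots,D-1\})$. For any constraint, linearity of $F$ gives
$$\Big|Qa-Q\sum_{i\in S}y_i\Big|\le39\eta<Q.$$
Hence $\sum_{i\in S}y_i=a\in A$, and $y$ is a solution.

For either node $h$, the value at $e_i+\langle-Qy_i\rangle$ is within $14\eta$ of $h_0$. The values at $\langle\pm W\rangle$ are within $\eta$ of $h_0\pm W$. Since $W\ge15\eta$, the last assertion of the lemma follows. ■

The lemma already gives a bound in terms of the number $m$ of examples. Part (a) below nearly matches the upper bound $m^{O(n)}$.

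**Theorem 2** *(a) Assume SH, and fix $0<\alpha\le1$ and $\epsilon>0$. The training problem for the 3-Node Network with at most $2^{n^\alpha}$ examples cannot be solved in time $2^{O(n^{1+\alpha-\epsilon})}$.*

*(b) Assume instead that $\mathrm{FPT}\ne\mathrm W[1]$. The training problem for the 3-Node Network cannot be solved in time $2^{O(n)}$.*

**Proof:** (a) Encode an $N$-vertex graph with $c=\lceil N^{1/(1+\alpha)}\rceil$ and $r=\lceil N^{\alpha/(1+\alpha)}\rceil$. Then $\mathcal T$ has $O(c)$ inputs and $2^{O(r)}$ examples. Add unused inputs until $n$ is a constant multiple of $c$ large enough that there are at most $2^{n^\alpha}$ examples. By Lemma 1, the network can be trained exactly when the graph is 3-colorable. Since $n^{1+\alpha}=O(N)$, the stated running time contradicts SH.

(b) To look for a clique of size $\kappa$ on the vertices $0,\ldots,N-1$, take $D=N^2$. Use variables $y_i<N$ and $y_i'=Ny_i$ for $1\le i\le\kappa$, tied together as in Section 3.2. For $i\ne j$, require the two base-$N$ digits of $y_i+y_j'$ to be adjacent vertices. Then $n=2\kappa+O(\log N)$. Time $2^{O(n)}$ would make Clique fixed-parameter tractable, and Clique is W[1]-complete (Downey and Fellows, 1995). ■

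### 3.5 Completing the training set

We now add inputs so that the examples become exactly the Boolean points of one hyperplane. Every point off that hyperplane can safely be labeled '−', because a thin enough slab misses it. The danger is that the new inputs may help the network to cheat. Mode 0 prevents this.

**Proof of Theorem 1:** Take an $N$-vertex graph of maximum degree 4, and build $\mathcal T$ with $c=r=\lceil\sqrt N\rceil$. We describe a system of linear equations in $O(R)$ Boolean variables, where $R=\Theta(\sqrt{N\log N})$.

*The edge table.* Each edge has a record of $O(\log N)$ bits, giving the groups and positions of its ends. Pack these records, with blank records as filler, into an $R\times R$ binary matrix $(M_{ij})$, so that no record is split between two lines. The equations
$$\sum_i\rho_i=1,\qquad w_j=\sum_iM_{ij}\rho_i$$
say that $w$ is a line of the matrix. The graph is stored in the coefficients, so only $2R$ variables are used.

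*The circuit.* A Boolean circuit reads $w$, a pointer to a record in $w$, and a setting $z$ of the non-probe inputs. It accepts if $z$ is a site, where the only edge constraint considered is the one in the selected record. It also computes a bit $\chi$ telling whether $z$ is a calibration site.

This takes $O(R)$ gates. Selecting and decoding the record, and recognizing the main part of $z$, take linear size. To recognize a row site, the circuit checks that the ruler holds some $\langle b\rangle$ and finds a nearest multiple $Qa$ to $-b$. It then tests whether $|b+Qa|>W$ or $a\notin A$. Here $Q$ is a power of two, and each set $A$ is defined by comparisons of digits.

Give each wire a variable. A NOT gate with input $a$ and output $b$ becomes $a+b=1$. An AND gate with inputs $a,a'$ and output $b$ becomes $a+a'=2b+b'$, with a new variable $b'$. Require the circuit to accept. The variables introduced so far form the tag, and $E$ is the set of their solutions. Every site occurs as the $z$ of some tag in $E$, and nothing else does.

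*The modes.* Add mode bits $\mu_0,\mu_1,\mu_2$, the non-probe inputs $x_i$ of $\mathcal T$, and its probe inputs $\pi_j$. With new Boolean *slack* variables $\zeta,\zeta_i,\zeta_j'$, require
$$\mu_0+\mu_1+\mu_2=1,\qquad \mu_1+\zeta=\chi,$$
$$z_i+(1-\mu_0)=2x_i+\zeta_i,\qquad \pi_j+\zeta_j'+\mu_2=1.$$
In mode 0 we have $x=0$, and the probes are free. In mode 1, $x=z$ is a calibration site, and the probes are free. In mode 2, $x=z$, and the probes are off. So in every solution, $(x,\pi)$ is an example of $\mathcal T$.

The complete training set has all $n=O(R)$ variables as inputs. A solution of the system receives the label of $(x,\pi)$ in $\mathcal T$. Every other point is labeled '−'. This table can be written down in time $2^{O(n)}$. We show that the graph is 3-colorable if and only if the network can compute the table.

($\Rightarrow$) We merge the equations in the usual way (see Hansen and Podolskii, 2010). Write them as $Z_j=0$, choose an integer $C$ exceeding every $|Z_j|$ on the cube, and let $Z=\sum_jC^jZ_j$. Then $Z$ vanishes exactly on the solutions. Take $L$ from a proper coloring. In (1), replace $L$ by $L+C'Z$, where the integer $C'$ exceeds $|L|+\omega$ everywhere on the cube. Solutions are classified as before, and all other points fall outside the slab.

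($\Leftarrow$) On the solutions of the system, each slack variable is an affine function of the non-slack variables. Substitute these functions into the two hidden nodes. The resulting nodes classify a tagged copy of $\mathcal T$. By Lemma 1 the graph is 3-colorable.

Since $n^2=O(N\log N)$, training in time $2^{O(n^{2-\epsilon})}$ would contradict SH. ■

A much weaker assumption suffices to exclude time polynomial in the length of the table. Such an algorithm would decide 3SAT in time $2^{O(\sqrt{s\log s})}$.

## 4 OTHER HARD NETWORKS

### 4.1 One unshared weight

Blum and Rivest also consider networks in which the two hidden nodes must have equal weights on some prescribed inputs. We call those inputs *shared*. The thresholds may differ, and here the weights may be any real numbers.

**Theorem 3** *Under SH, the bound of Theorem 1 holds whenever at least one input is not shared.*

**Proof:** Carry out the proof of Theorem 1 with $\mathcal T^-$ in place of $\mathcal T$. Now $\omega$ depends only on $T$, so the nodes in (1) have equal weights on every other input. Place $T$ on an unshared input. The converse follows from the case of Lemma 1 for $\mathcal T^-$, which holds even without any sharing. ■

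### 4.2 More hidden nodes

Following Blum and Rivest, let $\Lambda$ be the family of networks with $k\ge2$ hidden threshold nodes, each reading all inputs, and an AND output node.

**Theorem 4** *(a) Assume SH. Let $k\ge2$ be a constant, or let $k=\lceil n^\beta\rceil$ for a fixed $\beta>0$. For no $\epsilon>0$ can the training problem for the network in $\Lambda$ with $k$ hidden nodes be solved in time $2^{O((kn^2)^{1-\epsilon})}$, even on complete training sets.*

*(b) Given a truth table and an integer $k$, it is NP-complete to decide whether the function is an AND of $k$ threshold functions.*

The hidden nodes work in pairs, and different pairs store different parts of a coloring on the same inputs. A few address inputs decide which two pairs are consulted. The proof is in the appendix.

### 4.3 An XOR output node

Let 3NX be the 3-node network whose output node computes XOR.

**Theorem 5** *Under SH, the bound of Theorem 1 holds for 3NX with Boolean inputs.*

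**Proof:** Use the same table. The nodes (1) give the same classification under XOR, and Lemma 1 for $\mathcal T$ allows any output function. ■

Blum and Rivest show that 3NX lies, in expressive power, between the ordinary perceptron and a perceptron supplied with all products of two inputs. Both perceptrons can be trained in time $2^{O(n)}$ on any Boolean training set. Under SH, the network between them needs nearly the square of that exponent.

## 5 GETTING AROUND THE LOWER BOUND

The unshared input in Theorem 3 cannot be removed.

**Theorem 6** *If all inputs are shared, the training problem for the 3-Node Network can be solved in time $2^{O(n\log n)}$.*

The reason is that a slab spanned by Boolean points cannot be very thin in many independent directions. The proof makes this precise with a basis exchange of the kind used by Awerbuch and Kleinberg (2004) to find barycentric spanners.

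**Proof:** Assume both labels occur. The output is a function of one weighted sum, and changes at most twice as that sum increases. So the network can be trained exactly when, for one of the two label classes $P$, some affine function $\psi$ maps $P$ into $[0,1]$ and all other examples outside $[0,1]$. We try both choices of $P$.

Append a coordinate 1 to every example, so that $\psi$ is linear on $\mathbb R^\nu$ with $\nu=n+1$. Let $V$ be the span of $P$. Examples outside $V$ can be ignored. Indeed, some linear function vanishes on $V$ and on none of them, and adding a large multiple of it to $\psi$ moves them all outside $[0,1]$.

Let $\delta=1/(2\nu^2)$. We maintain a basis $b_1,\ldots,b_r$ of $V$ consisting of examples, and guesses $t_1,\ldots,t_r$ that are multiples of $2\delta$. We branch over the guesses. If $\psi$ exists, then on some branch $|\psi(b_j)-t_j|\le\delta$ for all $j$. We begin with a basis taken from $P$, for which $(\nu^2+1)^\nu$ branches suffice.

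Suppose some example $x=\sum_jc_jb_j$ has $\gamma=\max_j|c_j|>\nu$. On the correct branch, $\psi(x)$ is within $\nu\gamma\delta$ of $\sum_jc_jt_j$. So at most $\nu\gamma+2\le2\nu\gamma$ guesses are needed for $\psi(x)$. Branch over them, and put $x$ into the basis in place of a vector $b_j$ with $|c_j|=\gamma$.

This exchange multiplies the $r$-dimensional volume spanned by the basis by $\gamma$. The volume is at least 1, since its square is a positive integer. It is at most $\nu^{\nu/2}$, by Hadamard's inequality. Hence there are at most $\nu/2$ exchanges, and the product of their values of $\gamma$ is at most $\nu^{\nu/2}$. The total number of branches is at most
$$(\nu^2+1)^\nu\,(2\nu)^{\nu/2}\,\nu^{\nu/2}=2^{O(n\log n)}.$$

When no exchange is possible, every example has $|c_j|\le\nu$ for all $j$. On the correct branch, the estimate $\sum_jc_jt_j$ is then within $\nu^2\delta=1/2$ of $\psi(x)$. For an example outside $P$, the estimate is below $1/2$ if $\psi(x)<0$, and above $1/2$ if $\psi(x)>1$.

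Each branch thus assigns every such example to one side of the slab. Linear programming decides whether that assignment can be realized, and we accept if some branch succeeds. There are at most $2^n$ examples, so each branch takes time $2^{O(n)}$. ■

## 6 CONCLUSIONS

Under the Satisfiability Hypothesis, the lower bound implicit in the theorem of Blum and Rivest can be raised from $2^{n^{1-o(1)}}$ to $2^{n^{2-o(1)}}$, and exhaustive search shows that the power of $n$ can be raised no further. Supplying every possible example does not lower this power. Sharing all the weights does, although sharing all but one does not.

Our bounds leave a factor $n^{o(1)}$ in the exponent undetermined, as SH cannot resolve such factors. They concern exact training in the worst case, and the intended solutions have very large weights. They also require the trained network to have no more hidden nodes than the data need. It remains open whether the exponent stays near $n^2$ when data consistent with two hidden nodes may be fitted with, say, ten.

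## APPENDIX

**Proof of Theorem 4:** Take an $N$-vertex graph of maximum degree 4 and an integer $1\le K\le N$. We construct a truth table on
$$O\big(\sqrt{(N/K)\log N}+\log N\big) \tag{4}$$
inputs that is an AND of $4K$ threshold functions exactly when the graph is 3-colorable.

*Queries.* Divide the vertices into $K$ blocks, each consisting of $c=\lceil\sqrt{N/K}\rceil$ groups of at most $c$ vertices. Build $\mathcal T$ with $d=c$ and $D=4^c$, requiring only that no $y_i$ have a base-4 digit 3. A *query* is a point $e_i+\langle-Qy\rangle$, where $y$ is a permitted value. It proposes the coloring $y$ for group $i$.

A query for block $a$ *conflicts* with a query for block $b$ in either of two cases:

- they propose different values for the same group of the same block;
- some edge has one end in each of the two groups, and the queries give these ends the same color.

*The table.* The inputs are divided into a left side and a right side. Each side has two address fields of $\lceil\log_2(K+1)\rceil$ bits, a copy of the inputs of $\mathcal T$, and auxiliary variables as in Section 3.5. A side has *address* $a$ if both of its fields equal $a$. It is *on* if it has an address in $\{1,\ldots,K\}$, and *off* otherwise.

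For each side and each $a\in\{1,\ldots,K\}$, define a system of equations as in Section 3.5, with three changes.

1. The edge table holds the edges that have an end in block $a$.
2. The circuit also reads a new variable $b\in\{0,\ldots,K\}$, along with the mode bits and the non-probe inputs of $\mathcal T$ on the other side. It accepts every site $z$, whatever these are. It accepts a query $z$ if $b\ge1$, the other side is in mode 2, and the other side holds a query for block $b$ that conflicts with $z$ as a query for block $a$. A conflict along an edge is verified from the selected record.
3. For each bit $b_i$ of $b$, and the corresponding bit $b_i^*$ of each address field on the other side, add the equation $b_i+\mu_2=2b_i^*+\zeta^*$ with a new slack variable $\zeta^*$. Thus the other side has address $b$ when this side is in mode 2, and address 0 otherwise.

All systems of one side use the same variables. Each edge table has at most $4c^2$ records of $O(\log N)$ bits, which gives (4).

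Label a point '+' exactly when every side that is on satisfies the system for its address and holds a positive example of $\mathcal T$. In particular, all points with both sides off are positive.

($\Rightarrow$) Fix a proper coloring. For each side and each $a$, take the nodes $N_1$ and "not $N_2$" from the proof of Theorem 1, using the coloring of block $a$ and the system for $a$. Add to both a large multiple of the Hamming distance between that side's address fields and $(a,a)$. The pair then accepts every point at which that side does not have address $a$.

These $4K$ nodes clearly give the right label unless some side is on, satisfies its system, and holds a query. In that case the label is '−', and the other side is on and holds a conflicting query. If the other side's system fails, its pair rejects. Otherwise the probes are off on both sides, and at least one of the two queries disagrees with the coloring. For that query $|L|\ge Q>W$, so its pair rejects.

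($\Leftarrow$) Suppose an AND of $4K$ nodes computes the table. For $a,b\ge1$, say that a node *belongs to left $a$* if it rejects some point with left address $a$ and right address 0. Define *belonging to right $b$* symmetrically.

A node belonging to left $a$ cannot reject a point with left address $a'\ne a$ and right address $b$, for any $a',b\in\{0,\ldots,K\}$. To see this, take the two rejected points and exchange their second address fields on both sides. The two new points have both sides off, so they are positive. They have the same sum as the two rejected points, which is impossible. The same argument applies with the sides reversed.

The $2K$ sets of nodes are therefore disjoint. Each contains at least two nodes, since the examples at its addresses include the pattern $+,-,-,+$ of Claim 1. So each contains exactly two, and together they account for all the nodes. It follows that at addresses $a,b\ge1$, only the nodes belonging to left $a$ or right $b$ can reject.

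Fix $a$. Regard as the tag the left table and circuit variables, together with all right variables except the address fields. Let $E$ be the set of tags satisfying the table and circuit equations of the left system for $a$. Eliminate the left slack variables by substitution. On solutions of this system with left address $a$, each node then has the form used in Lemma 1, plus a term that depends only on the right address.

The solutions with right address 0 contain a tagged copy of $\mathcal T$. Indeed, every tag occurs in mode 0, and in modes 1 and 2 we may use tags with $b=0$. The two nodes belonging to left $a$ classify this copy correctly. Lemma 1 therefore yields a value for every group of block $a$. In the same way, the nodes belonging to right $b$ yield a value for every group of block $b$.

Suppose that two queries proposing these values conflict, one for left $a$ and one for right $b$. There is a point $v$ with addresses $a,b$ that satisfies both systems and holds these queries, with both sides in mode 2. Its label is '−'.

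There are also points $v^-$ and $v^+$ with the same addresses and modes, satisfying both systems, whose left sites are $\langle-W\rangle$ and $\langle W\rangle$ and whose right site is $0$. Both are positive. The term for the right address is the same at all three points. So by the last assertion of Lemma 1, the value at $v$ of a node belonging to left $a$ lies between its values at $v^-$ and $v^+$. That node therefore accepts $v$. By symmetry, so do the nodes belonging to right $b$. No node rejects $v$, a contradiction.

Thus there are no conflicts. The left and right values agree, and they form a proper 3-coloring.

*Other values of $k$.* As in Appendix B of Blum and Rivest, a spare node can be kept busy. Add two inputs to a table. Use the old table when they are $00$, the label '−' when they are $11$, and the label '+' otherwise. One additional node suffices for the new table. It is also necessary: by the exchange argument above, no node can reject both a point at $00$ and a point at $11$. At most three such steps give every $k\ge4$. The table of Theorem 1 gives $k=2$, and one step gives $k=3$.

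For part (a), let $n$ be least such that $kn^2\ge CN\log N$, where $C$ is a sufficiently large constant. For large $N$ we have $k\le N$, and by (4) the construction fits into $n$ inputs. It takes time $2^{O(n)}\le2^{O(\sqrt{N\log N})}$. Since $kn^2=O(N\log N)$, the stated running time would contradict SH.

For part (b), take $K=N$. The table has $O(\log N)$ inputs and is built in polynomial time. The problem is in NP, since $2^n$ nodes always suffice and each has weights of polynomially many bits. ■
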